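\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cN}{\mathcal N}
\newcommand{\N}{\mathbb N}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{Identification without consistency under itemwise conditionally independent nonresponse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Itemwise conditionally independent nonresponse, also called no self-censoring, identifies the joint distribution of a set of incompletely observed items. We determine when that distribution can be estimated consistently. This is possible if and only if at most one item has infinite range, or exactly two do and both are discrete. More generally, with $d\ge2$ items of infinite range, recovering the distribution takes exactly $d-2$ successive limits after the limit in the sample size if all items are discrete, and exactly $d-1$ otherwise. A known positive lower bound on the conditional probability of a complete record restores consistency, through a capped version of the usual plug-in estimator. An unknown bound does not: with three continuous items, no estimator of a marginal probability is consistent under the standard positivity assumption.
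\end{abstract}

\section{Introduction}

Nonignorable nonresponse is usually handled in two stages. An assumption is first shown to identify the full-data distribution from the observed-data distribution \citep{Little93,Robins97}. The latter is then estimated, and the estimate is passed through the identifying formula. Difficulties at the second stage are expected to affect the rate of convergence, but not the possibility of converging at all.

In this article, we show that convergence can be impossible under the itemwise conditionally independent nonresponse assumption of \cite{SR17}, which \cite{Shpitser16} introduced independently. The assumption states that each item is independent of its own missingness indicator given all other items and indicators. \citet[\S3]{SR17} identify the full-data distribution by a recursion over missingness patterns, and remark that consistent estimation of the observed-data distribution carries over to the output of the recursion. We ask whether it does, and whether any other estimator can succeed when it does not. The remark is correct when at most one item has infinite range. With two continuous items, or three count-valued items, no consistent estimator exists. Table~\ref{tab} gives the answer for every combination of finite, countable and continuous items, with and without positivity.

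The closest work on estimation in this model is that of \cite{Malinsky22}. They assume that the conditional probability of a complete record exceeds some positive constant, study semiparametric efficiency, and give estimators based on parametric working models. That identification need not suffice for estimation has been stressed by \cite{RobinsRitov97}, \cite{Maclaren19} and \cite{Aronow21}, whose concerns are uniform consistency and stability. Our results differ in that (i) they exclude even pointwise consistency, for a bounded parameter and with every density positive, (ii) they measure exactly how far the model is from having a consistent estimator, and (iii) they show that it matters whether the positivity constant is known.

We borrow several tools. The link between consistency and Baire classes is due to \cite{LeCam60}; see \cite{DemboPeres94} and \cite{Boeken26} for related criteria for tests. Estimating a semicontinuous functional from one side follows \cite{Donoho88}, hiding a perturbation behind random signs follows \cite{RitovBickel90}, and counting nested limits follows \cite{Hansen11}. The main new step is to show that the identifying recursion can evaluate infinite logical formulas.

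\begin{table}[t]
\centering
\caption{Number of limits needed after the limit in the sample size, for $p$ items of which $d$ have infinite range and $c$ are continuous. Zero means that a consistent estimator exists}
\label{tab}
\begin{tabular}{lccc}
 & No positivity & Positivity, & Positivity,\\
 & bound & unknown constant & known constant\\[4pt]
$d\le1$ & 0 & 0 & 0\\
$d\ge2$, $c=0$ & $d-2$ & 0 & 0\\
$d=p=2$, $c\ge1$ & 1 & 0 & 0\\
$d\ge2$, $p\ge3$, $c\ge1$ & $d-1$ & 1 & 0
\end{tabular}
\end{table}

\section{Setup}

Let $X=(X_1,\ldots,X_p)$ be the items and write $[k]=\{1,\ldots,k\}$. A missingness pattern is the set $A\subseteq[p]$ of missing items, with complement $\bar A$ and indicators $m_j=I(j\in A)$. The random pattern is $M$, with indicators $M_j$. We observe $n$ independent copies of $(X_{\bar M},M)$.

The range $\cX_j$ of item $j$ is $[0,1]$, or $\N=\{1,2,\ldots\}$, or a finite set. Real-valued items are covered by a monotone transformation. The first $c$ items are continuous, the next $d-c$ are countable, and the rest are finite. Let $\mu_j$ be the uniform distribution when $\cX_j$ is finite or $[0,1]$. On $\N$, let $\mu_j$ give mass $2^{-i-1}$ to each point of the \emph{pair} $\{2i-1,2i\}$. Put $\mu_A=\prod_{j\in A}\mu_j$ and $\mu=\mu_{[p]}$.

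The full-data density is $g=(g_A)$, where $g_A$ is the density of $\pr(X\in\cdot\,,M=A)$ with respect to $\mu$. The observed-data density is $f=(f_A)$, where $f_A(x_{\bar A})=\int g_A\,d\mu_A$. For both we write $\|\cdot\|$ for the $L^1$ norm summed over patterns. Statements about densities hold almost everywhere.

The model $\cG$ consists of all $g$ that are positive for every pattern and satisfy
\[
X_j\indep M_j\mid X_{-j},M_{-j}\qquad(j=1,\ldots,p).
\]
This says that $g_{A\cup\{j\}}/g_A$ is free of $x_j$ whenever $j\notin A$. By M\"obius inversion it is equivalent to
\begin{equation}\label{eq:prod}
g_A(x)=\prod_{B\subseteq A}u_B(x_{\bar B})
\end{equation}
for positive finite functions $u_B$, which are then given by $u_B=\prod_{B'\subseteq B}g_{B'}^{(-1)^{|B|-|B'|}}$. In particular, a positive $L^1$ limit of members of $\cG$ belongs to $\cG$. Integrating \eqref{eq:prod} gives the recursion of \citet[Theorem~1]{SR17},
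\begin{equation}\label{eq:rec}
u_A=f_A\Big/\int\prod_{B\subsetneq A}u_B\,d\mu_A,
\end{equation}
so $f$ determines $g$. We always assume that the model is correct.

Let $\cF$ be the set of all positive observed-data densities, whether or not they arise from $\cG$. Partition $[0,1]$ into dyadic intervals of length $2^{-k}$, $\N$ into $\{1\},\ldots,\{2k\}$ and the remainder, and finite ranges into points. Let $\mathcal D_k$ be the product partition. A member of $\cG$ that is constant on the cells of some $\mathcal D_k$ is a \emph{step density}; it amounts to a finite contingency table with positive entries. Let $\hat f_n\in\cF$ be the histogram of the observed data on $\mathcal D_{k_n}$, with one pseudo-observation per cell, where $k_n\to\infty$ and the number of cells is $o(n)$. Then $\|\hat f_n-f\|\to0$ in probability for every $f$ \citep{DevroyeGyorfi85}.

When $c=0$, let $\cN_n$ be the set of members of $\cF$ whose point probabilities are all within $n^{-1/3}$ of the empirical frequencies. The Dvoretzky--Kiefer--Wolfowitz inequality \citep{Massart90} and Scheff\'e's lemma give, with probability one,
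\begin{equation}\label{eq:ball}
f\in\cN_n\text{ for all large }n,\qquad \sup_{f'\in\cN_n}\|f'-f\|\to0.
\end{equation}

Our positive results estimate all of $g$ in $\|\cdot\|$. Our negative results concern the single probability
\[
\psi(g)=\pr(X_1\in H),
\]
where $H=[0,1/2]$ if $X_1$ is continuous and $H=\{1,2\}$ if it is countable.

\section{Estimation by successive truncation}

We first make precise what is counted in Table~\ref{tab}.

\begin{definition}
A parameter is estimable with $r$ tuning parameters on a class of distributions if there are estimators $T_{n,K}$, indexed by $K\in\N^r$ and possibly randomized, with the following property. For every member of the class, each $T_{n,K}$ has a nonrandom limit in probability as $n\to\infty$, and the parameter equals
\[
\lim_{K_r\to\infty}\cdots\lim_{K_1\to\infty}\ \operatorname*{plim}_{n\to\infty}T_{n,K},
\]
all limits existing. The least such $r$ is the \emph{depth} of the parameter on the class.
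\end{definition}

Depth zero means that a consistent estimator exists. Ordinarily a tuning parameter such as a bandwidth can be tied to $n$ or chosen from the data. Positive depth means that no such rule works, for any estimator. Put
\[
r^*=\begin{cases}\max(d-2,0),&c=0,\\ d-1,&c\ge1.\end{cases}
\]

For a pattern $A$, write $G=A\cap[d]$ and $C=A\setminus[d]$, and call $|G|$ the level of $A$. We split \eqref{eq:prod} as
\begin{equation}\label{eq:split}
g_A=Q_A\prod_{C'\subseteq C}u_{G\cup C'},\qquad Q_A=\prod_{B\subseteq A,\;G\not\subseteq B}u_B.
\end{equation}
Here $Q_A$ involves only factors of lower level, and $g_A/Q_A$ is free of $x_G$. At level zero $Q_A=1$, and at level one $Q_A=g_C$. The recursion becomes
\begin{equation}\label{eq:rec2}
u_A=f_A\Big/\int\zeta_A\prod_{C'\subsetneq C}u_{G\cup C'}\,d\mu_C,\qquad\zeta_A=\int Q_A\,d\mu_G,
\end{equation}
where the integral over $x_C$ is a finite sum.

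Given any $f\in\cF$ and $K=(K_2,\ldots,K_d)$, run \eqref{eq:split} and \eqref{eq:rec2} by increasing level, and by increasing $|C|$ within levels, but replace $Q_A$ by $\min(Q_A,K_{|G|})$ whenever $|G|\ge2$. All the factors are then positive and finite. The output, $g^K(f)$, has observed-data density $f$.

\begin{theorem}\label{th:upper}
The depth of $g$ on $\cG$ is at most $r^*$. If $d\le1$, the untruncated plug-in estimator is consistent.
\end{theorem}

\begin{proof}
Consider a sequence of runs whose inputs converge in $\cF$. Say that level $k$ \emph{converges} if each function used as $Q_A$ at that level converges in measure to a positive finite limit, and $\zeta_A$ converges in measure to the integral of that limit over $x_G$, which is finite. In that case the factors $u_A$ of level $k$ converge in measure, by induction on $|C|$ in \eqref{eq:rec2}. So do the $g_A$, and since their integrals are those of the $f_A$, Scheff\'e's lemma gives convergence in $L^1$.

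If levels $0,\ldots,k$ converge and $K_{k+1}$ is fixed, then level $k+1$ converges. Indeed, its functions $Q_A$ converge in $L^1$: for $k=0$ they equal $g_C$, and for $k\ge1$ they are bounded and converge in measure. We use this observation three times.

First fix $K$. Level zero always converges, so $f\mapsto g^K(f)$ is continuous on $\cF$. Hence $g^K(\hat f_n)\to g^K(f)$ in probability. When $d\le1$ nothing is truncated, and the proof is complete.

Next let $f$ come from $g\in\cG$, and suppose that $K_2=\cdots=K_{k-1}=\infty$, so that the factors below level $k$ are the true ones. The true $\zeta_A$ is finite, because $g_A$ is integrable and $g_A/Q_A$ is free of $x_G$. As $K_k\to\infty$, level $k$ therefore converges by monotone convergence, and the output tends to the output with $K_k=\infty$. Taking $k=2,\ldots,d$ in turn recovers $g$ after $d-1$ limits.

Finally let $c=0$ and $d\ge2$. At level two, the untruncated $Q_A(x)$ involves only levels zero and one, so for each $x$ it is a continuous function of the input density. Let $\underline Q_A(x)$ be its infimum over $\cN_n$. By \eqref{eq:ball}, with probability one $\underline Q_A\le Q_A$ for all large $n$ and $\underline Q_A\to Q_A$ pointwise, where $Q_A$ is the true function. Run the recursion on a member of $\cN_n$, using $\min(\underline Q_A,n)+1/n$ at level two. By dominated convergence, level two converges to its true value as $n\to\infty$. Only $K_3,\ldots,K_d$ remain.
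\end{proof}

\section{The successive limits cannot be avoided}

\subsection{A table that evaluates logical formulas}

Each step of \eqref{eq:rec} sums infinitely many terms and then takes a reciprocal. The sum can detect whether any term is large, and the reciprocal negates the answer. We now chain $d-1$ such operations.

Let $d\ge2$, and let $V$ be the tree of sequences of positive integers of length at most $d-1$. The root $o$ is the empty sequence, and the children of $s$ are $s1,s2,\ldots$ The height of a node is $d$ minus its length, so leaves have height one. Let $\Omega=\{0,1\}^{\N}$, and suppose that we have sets $E_s\subseteq\Omega$ such that
\begin{equation}\label{eq:tree}
\Omega\setminus E_s\text{ is the disjoint union of }E_{s1},E_{s2},\ldots\quad\text{whenever $s$ is not a leaf.}
\end{equation}

\begin{lemma}\label{lem:table}
For every $\delta>0$ there are numbers $\epsilon_t\in(0,1)$, indexed by the leaves, and probability mass functions
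\begin{equation}\label{eq:table}
h_A^\omega(v)=\theta_A^\omega(v)\prod_{B\subseteq A}w_B^\omega(v_{\bar B})\qquad(v\in V^d,\ A\subseteq[d]),
\end{equation}
indexed by $\omega\in\Omega$, with the following properties.
\begin{enumerate}
\item[(a)] All $w_B^\omega$ are positive. The factor $\theta_A^\omega(v)$ equals $\epsilon_t$ if $\{1,2\}\subseteq A$, $v_1=v_2=t$ is a leaf and $\omega\notin E_t$, and it equals one otherwise.
\item[(b)] The observed-data distribution of $h^\omega$ does not depend on $\omega$.
\item[(c)] The probability under $h^\omega$ that $v_1=o$ is within $\delta$ of $I(\omega\in E_o)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: approximate truth values.} Take $\epsilon_o=\epsilon\in(0,1/2]$ and $\epsilon_{si}=2^{-i-1}\epsilon_s^2$. Then $\sum_i\epsilon_{si}=\epsilon_s^2/2$ and $\sum_{s\in V}\epsilon_s\le2\epsilon$. For a leaf $t$, put $L_t=0$, and put $\kappa_t=1$ if $\omega\in E_t$ and $\kappa_t=\epsilon_t$ otherwise. For other nodes put
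\[
L_s=\sum_i\kappa_{si}(1+L_{si}),\qquad\kappa_s=\frac{\epsilon_s}{\epsilon_s+L_s}.
\]
We claim that
\begin{equation}\label{eq:kappa}
1-\epsilon_s\le\kappa_s\le1\quad(\omega\in E_s),\qquad\epsilon_s/2\le\kappa_s\le\epsilon_s\quad(\omega\notin E_s).
\end{equation}
This holds for leaves. Suppose that it holds for the children of $s$, and note that $\kappa_{si}L_{si}\le\epsilon_{si}$. If $\omega\in E_s$, then $\omega$ lies in no $E_{si}$, so $L_s\le\epsilon_s^2$. Otherwise it lies in exactly one, so $1-\epsilon_s\le L_s\le1+\epsilon_s^2$. In both cases \eqref{eq:kappa} follows.

\emph{Step 2: a table with zeros.} Let $a_j(s)$ be the ancestor of $s$ of height $j$ if $s$ has height less than $j$, and let $a_j(s)=s$ otherwise. Define
\[
v(s)=(a_0(s),\ldots,a_{d-1}(s)),\qquad S=\{v(s):s\in V\}.
\]
The first two coordinates of $v(s)$ equal $s$. An \emph{$A$-fiber} is the set of points of $V^d$ with a given value of $v_{\bar A}$, and it is \emph{occupied} if it meets $S$. Let $\ell=\ell(A)$ be the largest $\ell\ge0$ with $[\ell]\subseteq A$. The points $v(s)$ and $v(s')$ lie in the same $A$-fiber if and only if $a_\ell(s)=a_\ell(s')$. So the occupied $A$-fibers are indexed by the nodes $s$ of height at least $\ell$. Within $S$, the fiber of $s$ contains only $v(s)$ if the height exceeds $\ell$. If the height equals $\ell$, it also contains the points of all descendants of $s$.

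We define the factors on occupied fibers, and put $w_\emptyset=0$ off $S$. At the point $v(s)$, where $s$ has height $k$, put
\[
w_\emptyset=\epsilon_s^{k+1},\qquad w_{\{j\}}=\begin{cases}1/\epsilon_s,&j\le k+1,\\1,&j>k+1.\end{cases}
\]
This is legitimate because each $\{j\}$-fiber contains at most one point of $S$. For $2\le\ell\le d$, put $w_{[\ell]}=\kappa_s$ on the fiber of each node $s$ of height $\ell$. All remaining factors equal one. For $s$ of height $k$ and $\ell=\ell(A)$, formula \eqref{eq:table} gives
\[
h_A^\omega\{v(s)\}=\begin{cases}
\kappa_{a_k(s)}\kappa_{a_{k+1}(s)}\cdots\kappa_{a_\ell(s)},&\ell>k,\\
\epsilon_s\kappa_s,&\ell=k\ge2,\\
\epsilon_s^{\,k+1-|A\cap[k+1]|},&\ell<k\text{ or }\ell=k=1.
\end{cases}
\]
In the first line, $\theta_A^\omega$ supplies the factor $\kappa_s$ when $s$ is a leaf. By the definition of $L_s$, the $A$-fiber of a node $s$ of height $\ell\ge2$ has mass $\kappa_s(\epsilon_s+L_s)=\epsilon_s$. The masses of all other occupied fibers are given by the third line. Thus every fiber has a mass that is free of $\omega$, and the fiber of $s$ has mass at most $\epsilon_s$.

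Now divide $w_{[d]}$ by $\epsilon$. The pattern $[d]$ then has mass one, of which $\kappa_o$ lies at $v(o)$, the only point of $S$ with first coordinate $o$. The other patterns have total mass at most $2^{d+1}\epsilon$. By \eqref{eq:kappa}, on each occupied fiber each factor is bounded away from zero and infinity uniformly in $\omega$.

\emph{Step 3: removing the zeros.} For $A\ne\emptyset$ and an occupied $A$-fiber $F$, let $\pi_A(F)$ be its mass and put
\[
Z_A^\omega(F)=\pi_A(F)/w_A^\omega(F)=\sum_{v\in F\cap S}\theta_A^\omega\prod_{B\subsetneq A}w_B^\omega.
\]
Then $\inf_\omega Z_A^\omega(F)>0$. For $B\ne\emptyset$, let $\bar w_B=\max(1,2\sup_\omega w_B^\omega)$ on occupied fibers and $\bar w_B=1$ on the others, and put $\bar w=\prod_{B\ne\emptyset}\bar w_B$. Define $e_0=0$ and $e_k=2^ke_{k-1}+1$, and take $\eta>0$ with $e_d\eta\le\log2$. Choose $\tilde w_\emptyset>0$, free of $\omega$ and equal to $w_\emptyset$ on $S$, such that
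\begin{equation}\label{eq:small}
\sum_{v\notin S}\tilde w_\emptyset\bar w\le\eta,\qquad\sum_{v\in F\setminus S}\tilde w_\emptyset\bar w\le\eta\inf_\omega Z_A^\omega(F)
\end{equation}
for every $A\ne\emptyset$ and every occupied $A$-fiber $F$. This is possible because $V^d$ is countable and each point lies in finitely many fibers. Recursively, put
\[
\tilde Z_A^\omega(F)=\sum_{v\in F}\theta_A^\omega\prod_{B\subsetneq A}\tilde w_B^\omega,\qquad
\tilde w_A^\omega(F)=\begin{cases}\pi_A(F)/\tilde Z_A^\omega(F),&F\text{ occupied},\\ \inf_{\omega'}\tilde Z_A^{\omega'}(F)/\tilde Z_A^\omega(F),&\text{otherwise}.\end{cases}
\]

We show by induction on $|A|$ that $0<\inf_\omega\tilde w_A^\omega\le\sup_\omega\tilde w_A^\omega\le\bar w_A$ on every fiber, and that $|\log(\tilde w_A^\omega/w_A^\omega)|\le e_{|A|}\eta$ on occupied fibers. If $F$ is occupied, the terms of $\tilde Z_A^\omega(F)$ from $S$ are within a factor $\exp(2^{|A|}e_{|A|-1}\eta)$ of those of $Z_A^\omega(F)$. By \eqref{eq:small}, the other terms total at most $\eta Z_A^\omega(F)$. Both claims follow. If $F$ is not occupied, then $\tilde Z_A^\omega(F)\le\eta$, while any one of its terms is bounded away from zero uniformly in $\omega$. So $\tilde w_A^\omega(F)$ is bounded away from zero and is at most one.

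The table with factors $\tilde w_B^\omega$ is positive, and all its fiber masses are free of $\omega$. On $S$ it is within a factor $\exp(2^de_d\eta)$ of the table of Step~2, and off $S$ each pattern has mass at most $\eta$. Dividing by the total mass, which is free of $\omega$, gives (a) and (b). For small $\epsilon$ and $\eta$, \eqref{eq:kappa} gives (c).
\end{proof}

\subsection{Hiding the inputs in the first two items}

The table in Lemma~\ref{lem:table} violates the model through $\theta_A^\omega$. We shall obtain it by grouping the values of a distribution that satisfies the model. The device is that, for signs $\phi$ and $\chi$ that are independent and fair, the three variables
\[
1-\lambda\phi\chi,\qquad1+\lambda\chi,\qquad1+\lambda\phi
\]
are pairwise independent with mean one, while their product has mean $1-\lambda^3$. If $\phi$ is replaced by zero, the product has mean one.

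A \emph{random sign of resolution} $R\in\N$ on an interval is formed as follows. Divide the interval into $R$ equal parts. Independently for each part, let a fair coin decide which of its halves gets $+1$ and which gets $-1$. Resolution $\infty$ means the zero function.

\begin{lemma}\label{lem:sign}
Let $X_1$ be continuous. Let $\phi$ consist of independent random signs of resolutions $R_t$ on countably many disjoint intervals, and be zero elsewhere. Suppose that, given $\phi$, an observation $y$ has density $f^{(0)}(y)+f^{(1)}(y)\phi(x_1)$, where $f^{(1)}(y)=0$ if $x_1$ is missing. Then the law of a sample of size $n$, averaged over $\phi$, is continuous in total variation under coordinatewise convergence of $(R_t)$ in $\N\cup\{\infty\}$.
\end{lemma}

\begin{proof}
Almost every sample has distinct recorded values of $x_1$; fix one such sample. Apart from factors $f^{(0)}(y_i)$, its averaged density is a product of finitely many terms, one for each interval containing a recorded value. When $R_t$ is large, the values in interval $t$ fall in different parts and receive independent fair signs. The corresponding term then equals its value at $R_t=\infty$. Along a convergent sequence of resolutions, the density at this sample therefore eventually equals its value at the limit. Scheff\'e's lemma applies.
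\end{proof}

We also need the finite Borel classes of $\Omega$. Let $\Pi_0$ be the class of sets that are both open and closed. Let $\Sigma_k$ consist of the countable unions of sets in $\Pi_{k-1}$, and $\Pi_k$ of their complements. We use the following three facts.
\begin{enumerate}
\item[(i)] For every $k\ge1$ there is a set in $\Pi_k$ that is not in $\Sigma_k$ \citep[Theorem~22.4]{Kechris95}.
\item[(ii)] Every set in $\Sigma_k$ is a countable \emph{disjoint} union of sets in $\Pi_{k-1}$. For $k=1$, use cylinders. For $k\ge2$, write the set as an increasing union of sets $P_i\in\Pi_{k-1}$, and split $P_i\setminus P_{i-1}$ by applying the statement for $k-1$ to $\Omega\setminus P_{i-1}$.
\item[(iii)] If $\Psi$ is obtained from continuous functions by $k$ iterated pointwise limits, then $\{\Psi>a\}\in\Sigma_{k+1}$ for all $a$. This follows by induction, for $\Psi$ and $-\Psi$ together, from
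\[
\{\lim_i\Psi_i>a\}=\bigcup_{j,N}\ \bigcap_{i\ge N}\{\Psi_i\ge a+1/j\}.
\]
\end{enumerate}

\begin{theorem}\label{th:lower}
For $d\ge2$, both $g$ and $\psi$ have depth exactly $r^*$ on $\cG$. Moreover, if $r^*\ge1$ and $\rho<1/2$, no estimator satisfies $\pr\{|T_n-\psi(g)|\le\rho\}\to1$ for all $g\in\cG$.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:upper}, it suffices to bound the depth of $\psi$ from below. We may assume $p=d$, since finite items can be appended independently, with uniform values and uniform missingness indicators.

Choose $E_o\in\Pi_{r^*+1}\setminus\Sigma_{r^*+1}$. Applying (ii) repeatedly gives sets $E_s$ satisfying \eqref{eq:tree}, with leaf sets in $\Pi_{r^*+2-d}$. Thus the leaf sets are closed if $c\ge1$, and are both open and closed if $c=0$. Take $h^\omega$ from Lemma~\ref{lem:table}, with $\delta<1/2$.

Partition each $\cX_j$ into cells $I_{j,s}$, $s\in V$, with $I_{1,o}=H$. The cells are intervals of positive length or pairs, according to the type of the item. For each leaf $t$, let $\chi(x_2)$ equal $+1$ on one half of $I_{2,t}$ and $-1$ on the other. Let $\phi(x_1)$ be zero on $I_{1,t}$ if $\omega\in E_t$. If $\omega\notin E_t$, let it take the values $\pm1$ on subsets of $I_{1,t}$ of equal measure, to be specified below. Both functions vanish on the other cells. With $\lambda_t=(1-\epsilon_t)^{1/3}$, define
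\[
\alpha=1-\lambda_t\phi\chi\ \text{ on }I_{1,t}\times I_{2,t},\qquad
\beta=1+\lambda_t\chi\ \text{ on }I_{2,t},\qquad
\gamma=1+\lambda_t\phi\ \text{ on }I_{1,t},
\]
and let each equal one elsewhere. For $x\in\prod_jI_{j,v_j}$ put
\[
g_A^{\omega,\phi}(x)=\alpha(x_1,x_2)\,\beta(x_2)^{m_1}\,\gamma(x_1)^{m_2}\,
\frac{\prod_{B\subseteq A}w_B^\omega(v_{\bar B})}{\prod_j\mu_j(I_{j,v_j})}.
\]
This has the form \eqref{eq:prod}, with $\alpha$, $\beta$ and $\gamma$ absorbed into $u_\emptyset$, $u_{\{1\}}$ and $u_{\{2\}}$. The average of $\alpha\beta^{m_1}\gamma^{m_2}$ over the cell $v$ is exactly $\theta_A^\omega(v)$, so the cell probabilities are $h_A^\omega(v)$. Hence $g^{\omega,\phi}\in\cG$. Furthermore, $\Psi(\omega)=\psi(g^{\omega,\phi})$ depends on $\omega$ alone and is within $\delta$ of $I(\omega\in E_o)$.

Averaging $\alpha$ over a cell of either coordinate gives one. By Lemma~\ref{lem:table}(b), the observed-data density is therefore a function free of $(\omega,\phi)$ multiplied by $\alpha$, $\beta$, $\gamma$ or $1$, according as $(m_1,m_2)$ is $(0,0)$, $(1,0)$, $(0,1)$ or $(1,1)$. It has the form $f^{(0)}+f^{(1)}\phi(x_1)$, with $f^{(0)}$ and $f^{(1)}$ free of $\omega$ and $f^{(1)}=0$ when $x_1$ is missing.

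We now specify $\phi$. If $c=0$, let it take the values $(+1,-1)$ on the pair $I_{1,t}$ when $\omega\notin E_t$. Since $E_t$ is open and closed, the observed-data density is continuous in $\omega$ pointwise, and hence in $L^1$. If $c\ge1$, let $\phi$ consist of independent random signs on the intervals $I_{1,t}$. The resolution $R_t(\omega)$ is the least $R\ge1$ such that no member of $E_t$ has the same first $R$ digits as $\omega$. Since $E_t$ is closed, $R_t(\omega)=\infty$ exactly when $\omega\in E_t$, and $R_t$ is continuous into $\N\cup\{\infty\}$. So Lemma~\ref{lem:sign} applies. In both cases the law $P_n^\omega$ of the sample, averaged over $\phi$, is continuous in $\omega$ in total variation.

Suppose that $\psi$ is estimable with $r$ tuning parameters. We may truncate $T_{n,K}$ to $[0,1]$. Its expectation under $P_n^\omega$ is then continuous in $\omega$. By bounded convergence, these expectations converge to $\Psi(\omega)$ after $r+1$ iterated limits. By (iii), $E_o=\{\Psi>1/2\}$ lies in $\Sigma_{r+2}$. Since $E_o\notin\Sigma_{r^*+1}$, we conclude that $r\ge r^*$.

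For the last assertion, take $\delta<1/2-\rho$. Such an estimator would satisfy $P_n^\omega(T_n>1/2)\to I(\omega\in E_o)$. This puts $E_o$ in $\Sigma_2$, which is impossible when $r^*\ge1$.
\end{proof}

For example, with three count-valued items we may take $E_o$ to be the set of sequences with infinitely many ones. A consistent estimator of $\pr(X_1\le2)$ would then decide in the limit, from finitely many digits at a time, whether a binary sequence has infinitely many ones. The last assertion of the theorem says that no estimator has a better asymptotic error guarantee than the constant guess $1/2$.

\section{Estimation under positivity}

\subsection{A capped recursion}

For $0\le\sigma<1$, let $\cG_\sigma$ be the set of $g\in\cG$ with $\pr(M=\emptyset\mid X)\ge\sigma$, and put $\cG_+=\bigcup_{\sigma>0}\cG_\sigma$. The class $\cG_+$ corresponds to Assumptions~1 and~2 of \cite{Malinsky22} when their constant is left unspecified. On $\cG_\sigma$ we have $g_A\le g_\emptyset/\sigma$, which suggests enforcing this bound at each step of the recursion.

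For $f\in\cF$ and $K\ge1$, put $g_\emptyset^{[K]}=f_\emptyset$ and, recursively,
\begin{equation}\label{eq:cap}
q_A=\prod_{B\subsetneq A}\big(g_B^{[K]}\big)^{(-1)^{|A|-|B|+1}},\qquad g_A^{[K]}=\min(uq_A,Kf_\emptyset).
\end{equation}
Here $u=u(x_{\bar A})\in(0,\infty]$ is chosen so that
\begin{equation}\label{eq:capfit}
\int g_A^{[K]}\,d\mu_A=\min\Big(f_A,\ K\int f_\emptyset\,d\mu_A\Big).
\end{equation}
As a function of $u\in[0,\infty]$, the left side rises continuously from zero to $K\int f_\emptyset\,d\mu_A$, and it rises strictly while below that value. So \eqref{eq:capfit} determines a unique positive $g_A^{[K]}$.

\begin{theorem}\label{th:cap}
If $\sigma>0$ and $K\ge1/\sigma$, then $g^{[K]}(\hat f_n)$ is consistent on $\cG_\sigma$. On $\cG_+$ the depth of $g$ is at most one, and it is zero if $d\le1$, $c=0$ or $p=2$.
\end{theorem}

\begin{proof}
If $g\in\cG$ satisfies $g_A\le Kg_\emptyset$ for all $A$, then $u=u_A$ solves \eqref{eq:capfit} at each step, so $g^{[K]}(f)=g$.

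We next show that $f\mapsto g^{[K]}(f)$ is continuous on $\cF$. Let $f^k\to f$, and assume inductively that $q_A^k\to q_A$ in measure. After passing to a subsequence, the following hold for almost every $x_{\bar A}$: $f_A^k\to f_A$, $q_A^k\to q_A$ for almost every $x_A$, and $f_\emptyset^k\to f_\emptyset$ both for almost every $x_A$ and in $L^1(\mu_A)$. Fix such an $x_{\bar A}$, and let $u^*\in[0,\infty]$ be any limit point of $u^k$. Along the corresponding subsequence,
\[
\min(u^kq_A^k,Kf_\emptyset^k)\to\min(u^*q_A,Kf_\emptyset)\quad\text{in }L^1(\mu_A),
\]
by dominated convergence with the convergent envelopes $Kf_\emptyset^k$. The limit satisfies \eqref{eq:capfit}, so it is $g_A^{[K]}(f)$. This gives convergence in $L^1(\mu_A)$ for almost every $x_{\bar A}$, and the same envelopes give convergence in $L^1(\mu)$.

It follows that $g^{[K]}(\hat f_n)\to g^{[K]}(f)$ in probability. For $g\in\cG_\sigma$ the limit is $g$ once $K\ge1/\sigma$. This proves the first assertion and the bound on the depth. The case $d\le1$ is covered by Theorem~\ref{th:upper}.

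Suppose $c=0$. For an integer $K$, let $\cF_K$ be the set of observed-data densities of those $g\in\cG$ with $g_A\le Kg_\emptyset$ for all $A$. This set is closed in $\cF$. Indeed, if $f^k\in\cF_K$ tends to $f\in\cF$, the corresponding full-data densities tend to $g^{[K]}(f)$. This limit is positive, so it belongs to $\cG$; it obeys the cap and has observed-data density $f$. Let $\hat K$ be the least $K\le n$ for which $\cF_K$ meets $\cN_n$, or $n$ if there is none. By \eqref{eq:ball} and closedness, $\hat K$ eventually equals the least $K$ with $f\in\cF_K$. Hence $g^{[\hat K]}(\hat f_n)$ is consistent on $\cG_+$.

Suppose $p=2$. The functions $u_{\{1\}}$ and $u_{\{2\}}$ are bounded; let $K^*$ be the least integer that bounds both. The inequality $u_{\{1\}}\le K$ is equivalent to
\[
\pr(X_2\in I,\ M=\{1\})\le K\,\pr(X_2\in I,\ M=\emptyset)\quad\text{for all intervals }I,
\]
and similarly for $u_{\{2\}}$. Let $\hat K$ be the least integer for which the empirical versions of all these inequalities hold up to $(K+1)n^{-1/3}$. By the Dvoretzky--Kiefer--Wolfowitz inequality, $K^*$ eventually passes this test. Each smaller integer violates some fixed inequality and eventually fails it. Thus $\hat K=K^*$ eventually.

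Now apply \eqref{eq:prod} and \eqref{eq:rec} to $\hat f_n$ for the patterns $\emptyset$, $\{1\}$ and $\{2\}$. The resulting factors converge in measure, and the densities converge in $L^1$ by Scheff\'e's lemma. For the last pattern use $\hat f_\emptyset\min(\hat u_{\{1\}}\hat u_{\{2\}},\hat K^2)$, rescaled to have mass $\hat f_{\{1,2\}}$. Dominated convergence gives consistency.
\end{proof}

\subsection{Generic inconsistency when the constant is unknown}

In the remaining cases the cap cannot be chosen from the data. In fact, any estimator that handles all finite tables fails at most distributions, in the sense of Baire category, including most of those in which complete records are very likely. Define
\[
\psi^-(g)=\pr(X_1\in H,\ M\ne[p]),\qquad\psi^+(g)=\psi^-(g)+\pr(M=[p]).
\]
These are the bounds on $\psi$ that hold with no assumption about the units missing every item. On $\cG$ we have $\psi^-<\psi<\psi^+$.

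\begin{theorem}\label{th:generic}
Let $c\ge1$ and $d\ge2$. Suppose either that $\sigma=0$, or that $p\ge3$ and $0<\sigma<1$. Let $T_n$ be consistent for $\psi$ at every step density. Then, for all $g$ in a dense $G_\delta$ subset of $\cG_\sigma$, one subsequence of $T_n$ converges in probability to $\psi^-(g)$ and another to $\psi^+(g)$. In particular, if $p\ge3$, no estimator of $\psi$ is consistent on $\cG_+$.
\end{theorem}

\begin{proof}
The class $\cG_\sigma$ consists of the positive members of its $L^1$ closure. For each $a>0$, the densities whose zero set has measure less than $a$ form an open set. So $\cG_\sigma$ is a $G_\delta$ subset of a complete metric space, and the Baire category theorem holds in it.

Step densities are dense in $\cG_\sigma$. To see this, for each $j$ draw one point from $\mu_j$ restricted to each cell of the $j$th partition defining $\mathcal D_k$, independently. Let $\Xi_k$ replace each coordinate of $x$ by the point drawn from its cell. With probability one, $g\circ\Xi_k$ is positive, has the form \eqref{eq:prod} and satisfies the positivity bound. If $\bar g_k$ is the average of $g$ over the cells of $\mathcal D_k$, then
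\[
E\|g\circ\Xi_k-g\|\le2\|\bar g_k-g\|\to0.
\]
It remains only to normalize a suitable realization.

For $N\in\N$ and either choice of sign, let $U_N^\pm$ be the set of $g\in\cG_\sigma$ such that
\[
\pr_g\{|T_n-\psi^\pm(g)|<1/N\}>1-1/N\quad\text{for some }n\ge N.
\]
This set is open, because $\psi^\pm$ and the law of a sample of fixed size are continuous in $g$. It suffices to show that it is dense, and then to intersect over $N$ and both signs.

Fix a step density $g\in\cG_\sigma$ and $0<\epsilon<1/(6N)$. Choose a dyadic interval $I\subset\cX_1$, inside $H$ for the sign $+$ and outside $H$ for the sign $-$. Choose a dyadic interval or pair $J\subset\cX_2$. Take them so that $g$ does not vary with $x_1$ over $I$ or with $x_2$ over $J$, and so that $\pr_g(X_1\in I\text{ or }X_2\in J)\le\epsilon$. Let $\chi$ equal $+1$ on one half of $J$ and $-1$ on the other, and let $\phi$ be either zero or a random sign on $I$. For $W>1$ and $\lambda=1-1/W$, put
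\[
\alpha=\begin{cases}(1-\lambda\phi\chi)/(4W),&x_1\in I\text{ and }x_2\in J,\\1/(2W),&\text{exactly one of these holds},\\1,&\text{neither holds}.\end{cases}
\]
Put $\beta=W(1+\lambda\chi)$ on $J$ and $\gamma=W(1+\lambda\phi)$ on $I$, with both equal to one elsewhere.

Let $C=[p]\setminus\{1,2\}$. Multiply $g_A$ by $\alpha\beta^{m_1}\gamma^{m_2}$ for the four patterns $A\supseteq C$, and leave the other patterns unchanged. This preserves \eqref{eq:prod}, since it multiplies $u_C$, $u_{C\cup\{1\}}$ and $u_{C\cup\{2\}}$ by $\alpha$, $\beta$ and $\gamma$. The multipliers equal one unless $x_1\in I$ or $x_2\in J$. Moreover, $\alpha$, $\alpha\beta$ and $\alpha\gamma$ never exceed one, and neither does $\alpha\beta\gamma$ off $I\times J$. On $I\times J$ there are two cases.
\begin{itemize}
\item If $\phi=\pm1$, one of $-\phi\chi$, $\chi$ and $\phi$ equals $-1$, so $\alpha\beta\gamma\le W(1-\lambda)=1$.
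\item If $\phi=0$, the average of $\alpha\beta\gamma$ over $x_2\in J$ is $W/4$.
\end{itemize}

When $\phi$ is a random sign, the mass of pattern $[p]$ is the same for every resolution and realization. When $\phi=0$, rescale that pattern to have this same mass. The other pattern masses do not depend on $\phi$, so the total mass is common to all cases, and it lies in $[1-\epsilon,1]$. Divide by it, and call the results $g^\phi$ for a random sign and $g^0$ for $\phi=0$. Then $g^0$ is a step density, and
\[
\|g^\phi-g\|\le2\epsilon,\qquad|\psi^\pm(g^0)-\psi^\pm(g)|\le2\epsilon.
\]
Also $g^\phi\in\cG_\sigma$: when $p\ge3$, the multipliers leave the complete records unchanged and increase no other pattern.

Choose $W$ so large that, under $g^0$, a fraction at least $1-\epsilon$ of pattern $[p]$ lies in $I\times J$. Then $|\psi(g^0)-\psi^\pm(g^0)|\le\epsilon$, and consequently
\begin{equation}\label{eq:five}
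|\psi(g^0)-\psi^\pm(g^\phi)|\le5\epsilon.
\end{equation}

Now consider the observed data. In pattern $C$ the density depends on $\phi$ only through the factor $\alpha$. In pattern $C\cup\{2\}$ it does so only through $\gamma$, since $\chi$ averages to zero over $J$. In pattern $C\cup\{1\}$ it is free of $\phi$, since $\phi$ averages to zero over $I$. It is free of $\phi$ in all other patterns by construction. Thus Lemma~\ref{lem:sign} applies, with $f^{(0)}$ the observed-data density of $g^0$.

By consistency at $g^0$, there is $n\ge N$ for which the event $|T_n-\psi(g^0)|<\epsilon$ has probability greater than $1-1/N$ under $g^0$. By Lemma~\ref{lem:sign}, the same holds under $g^\phi$ on average over $\phi$, if the resolution is high enough. So it holds for some realization of $\phi$. By \eqref{eq:five}, this $g^\phi$ lies in $U_N^\pm$, and it is within $2\epsilon$ of $g$. This proves density.

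The last assertion follows because $\cG_+$ contains every step density and the nonempty class $\cG_{1/2}$.
\end{proof}

Theorems~\ref{th:upper}--\ref{th:generic} together give every entry of Table~\ref{tab}.

\section{Some remarks on related assumptions}

The absence of a positivity bound does not by itself cause these failures. Under the complete-case missing-variable restriction of \cite{Little93}, we have $g_A=f_Af_\emptyset/\int f_\emptyset\,d\mu_A$. By Scheff\'e's lemma this is continuous on $\cF$, so the plug-in estimator is consistent for any number and type of items. The same argument applies to the dropout model of \citet[\S6]{SR17}, in which each pattern borrows a conditional distribution from a single neighboring pattern. With nonmonotone patterns, \eqref{eq:rec} instead integrates products and ratios of several densities. A region that is negligible in every observed pattern can then dominate the integral.

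Nor is roughness the only cause. Take the distributions of Theorem~\ref{th:lower} with $c=0$ and $p=d$, and add to each item independent noise whose density is infinitely differentiable, positive on $(-1/2,1/2)$ and zero elsewhere. The resulting Lebesgue densities satisfy the nonresponse assumption, and their derivatives of every order are bounded by known constants. A sample from them can be simulated from the original sample, so the depth of $\pr(X_1<5/2)$ is still at least $d-2$. On an unbounded range, known smoothness therefore does not give consistency with three items.

Our results concern unrestricted nonparametric classes, and they do not conflict with consistency under correctly specified parametric working models, as in \cite{Shpitser16} and \cite{Malinsky22}. They also leave analyses of categorical items unaffected, including that of the Slovenian survey in \cite{SR17}. The height analysis in that article has two continuous items. There, consistent estimation is possible under positivity with an unknown constant, but not under the nonresponse assumption alone. With a third continuous item, unspecified positivity no longer suffices. One sufficient remedy is to state a numerical lower bound for the probability of a complete record and to use \eqref{eq:cap}. The corresponding cap $K$ is then a modeling assumption, and it should be reported and varied in the same way as a sensitivity parameter.

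\end{document}
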